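# No Symmetric Convex Loss Trains a Softmax Layer Robustly

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy sees the labels only through the class-wise means and proportions of the representations. In this paper, we ask whether another convex loss trains the Softmax layer substantially better, and we show that in the worst case none does. Suppose that the representations are bounded, that their projections have bounded densities, and that some $k$-class layer errs with probability $\eta$. For every convex loss of the Softmax layer that treats the classes symmetrically, with any symmetric convex penalty, the worst-case error after training is at least $k^{-C}\eta^{2^{3-k/2}}$. This holds even if the loss is tuned to $\eta$. Label noise that is doubly exponentially small in $k$ therefore produces an inverse polynomial error. Cross-entropy attains the exponent $2^{1-k}$, so the best exponent available to such losses is $2^{-\Theta(k)}$. With one weight vector per pair of classes, convex training attains $1/2$.

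## Introduction

Transfer learning commonly freezes a pretrained representation and fits a Softmax layer on top of it. The fit is convex, and its accuracy is taken as the measure of the representation's quality. Seddik and Tamaazousti (2022) showed that, for *near-optimal* representations, the fitted weights align with the centred class-wise means. They proposed to use these means to initialize the layer and to select source models.

This leaves open what happens for other representations. Suppose that some Softmax layer classifies the target data almost perfectly. Cross-entropy still uses nothing about the labels beyond the class-wise means and proportions, whereas losses such as that of Weston and Watkins (1999) use more. Can some convex loss be relied upon to find an accurate layer?

For two classes the answer is known. On arbitrary distributions, label noise defeats convex potentials (Long and Servedio 2010). Under bounded densities, however, logistic regression turns an optimal error $\eta$ into an error of about $\sqrt\eta$ (Frei, Cao, and Gu 2021), which is tight for that loss (Ji et al. 2022). Diakonikolas et al. (2020) showed that convex surrogates lose a logarithmic factor under log-concave distributions.

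For many classes, the closest work is that of Diakonikolas, Iakovidis, and Ma (2026). They show that the multiclass perceptron can need $k^{\Omega(\log k)}$ iterations on Gaussian data, using a classifier whose weights grow geometrically from class to class. They also give a pairwise learner with error $\tilde O(k^{3/2}\sqrt\eta)$. Their lower bound concerns the running time of one algorithm. It leaves open whether a suitable convex loss achieves $\mathrm{poly}(k)\,\eta^{c}$ for some fixed $c>0$.

Our **(1)** first and main contribution rules this out for all symmetric convex losses of the Softmax layer, with unlimited data and exact optimization (see section *Lower Bound for All Convex Rules*). No smoothness, monotonicity or Lipschitz condition is needed. Our **(2)** second contribution is a complementary upper bound, which shows that the class-wise means already attain the best exponent up to the constant in $2^{-\Theta(k)}$ (see section *Upper Bound through the Class-Wise Means*). As a **(3)** third point, we observe that the obstruction comes from giving each class a single weight vector (see section *Consequences for Transfer Learning*).

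**Notation:** $C$ denotes absolute constants, and $A\lesssim B$ means $A\le k^CB$. In estimates, $a\pm b$ denotes a number in $[a-b,a+b]$. For an open set $U$, we write $U_z$ for the set of points at $\ell_\infty$ distance more than $z$ from its complement. Null sets are ignored.

## Settings

A *task* is the law of a pair $(x,y)$. The representation $x$ lies in $[-1,1]^p$, as it does after a $\tanh$ activation, and $y$ is one of $k$ classes. A *layer* is an affine map $s(x)=W^\intercal x+b\in\mathbb R^k$. It predicts $\arg\max_\ell s_\ell(x)$, with ties resolved in a fixed order. Adding the same function to all scores changes nothing, so penalties are evaluated on the version with $\sum_\ell s_\ell=0$.

**Assumption 1** (Regular, nearly separable task). *For every unit vector $v$, the variable $v^\intercal x$ has density at most $K$, where $K\ge1$. Some layer has error at most $\eta$.*

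**Assumption 2** (Convex rule). *The trained layer minimizes*
$$\mathbb E\,\Psi_y(s(x))+\Omega(s),\qquad \Psi_y(s)=\psi\big((s_\ell-s_y)_{\ell\ne y}\big).\tag{1}$$
*The function $\psi:\mathbb R^{k-1}\to\mathbb R$ is convex and symmetric. The penalty $\Omega\ge0$ is finite, convex, and invariant under permutations of the classes and of the coordinates. Either $\psi$ is non-constant and bounded below, or $\Omega$ grows superlinearly.*

The last condition only serves to provide minimizers. Losses of the form (1) are studied by Wang and Scott (2024). They are exactly the functions of the Softmax output and the label that are convex in the scores and unchanged when classes are renamed.

Examples include cross-entropy with any label smoothing, the Crammer–Singer and Weston–Watkins losses, the exponential loss, and the square loss on centred scores. Another is the linear loss with weight decay (van Rooyen, Menon, and Williamson 2015). For balanced classes, its weights are proportional to the centred class-wise means.

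## Main Results

### Preliminaries

We use three published facts.

- **(F1)** Every one-dimensional projection of the uniform law on a unit cube has density at most $\sqrt2$ (Ball 1986).
- **(F2)** If $V$ is a bounded convex domain and a Lipschitz function $F$ has mean $c$ on $V$, then $\int_V|F-c|\le\frac12\operatorname{diam}(V)\int_V\|\nabla F\|_2$ (Acosta and Durán 2004).
- **(F3)** Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space. A correspondence from $X$ to itself with closed graph and nonempty convex values has a fixed point (Fan 1952; Glicksberg 1952).

Our main tool says that a convex function which is nearly constant along a nondegenerate affine field of segments is nearly constant.

**Proposition 1.** *Let $F:\mathbb R^p\to\mathbb R$ be convex and let $U$ be bounded and open. Let $b$ be an affine map whose linear part $B$ satisfies $\|B^{-1}\|_{\infty\to\infty}\le30$. Suppose that $\gamma\ge0$ and*
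$$\max\{F(x+b(x)),F(x-b(x))\}\le F(x)+\gamma(x)\quad\text{on }U.$$
*Then $z\int_{U_z}\|\nabla F\|_1\le Cp^2\int_U\gamma$ for every $z>0$.*

*Proof.* Put $G(z)=\int_{U_z}\|\nabla F\|_1$, $\ell=z/(7200p)$ and $v=\ell B^{-1}e_i$. The point $x+\ell e_i$ is the midpoint of $x+v+b(x+v)$ and $x-v-b(x-v)$. Reversing the sign of $b$ gives $x-\ell e_i$. Hence, by convexity, almost everywhere on $U_{3z/4}$,
$$2\ell|\partial_iF(x)|\le F(x+v)+F(x-v)-2F(x)+\gamma(x+v)+\gamma(x-v).$$

Multiply by a cutoff $\chi\in[0,1]$ that equals $1$ on $U_z$, vanishes outside $U_{3z/4}$, and is $4/z$-Lipschitz for $\ell_\infty$. The second difference integrates to
$$\int[\chi(x)-\chi(x+v)]\,[F(x+v)-F(x)]\,dx\le\frac4z(30\ell)^2G(z/2).$$
Summing over $i$ gives
$$zG(z)\le\tfrac12\cdot\tfrac z2G(z/2)+7200p^2\textstyle\int_U\gamma .$$
Since $\sup_z zG(z)$ is finite, taking the supremum completes the proof. □

**Lemma 1.** *Let $\zeta$ be affine on a unit cube $Q$ of dimension $n$.*

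*(a) On a subset of volume at least $1/8$, $\zeta$ has constant sign and $|\zeta|\ge\max_Q|\zeta|/(2n)$.*

*(b) Let $q=Rz+\zeta(\tilde x)$ for $(\tilde x,z)\in Q\times[-\frac12,\frac12]$. If $\{zq\le0\}$ has volume $e<1/16$, then $R>0$ and $\max_Q|\zeta|\le16neR$.*

*Proof.* Centre the cube and write $\zeta=c_0+\sum c_ix_i$. We may assume that $c_0\ge0$ and that $|c_1|$ is the largest slope. For (a), take the set where $c_1x_1\ge|c_1|/4$ and $\sum_{i>1}c_ix_i\ge0$. For (b), $R\le0$ would give $e\ge1/2$. Thus $e=\int_Q\min(|\zeta|/R,1/2)$, and (a) applies. □

### Lower Bound for All Convex Rules

**Theorem 1.** *Let $k\ge7$, $p=k-1$ and $0<\eta\le1$. For every rule satisfying Assumption 2, there is a task satisfying Assumption 1 with $K=7$ on which a minimizer of (1) has error at least*
$$k^{-C}\,\eta^{\,2^{3-k/2}}.$$
*At every $x$, the label of this task differs from the prediction of one fixed bias-free layer with probability at most $\eta$.*

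The constant $C$ does not depend on the rule, so the rule may be chosen with knowledge of $\eta$. With any positive weight decay on all parameters, the minimizer is unique.

We first outline the proof. The labels come from a layer with two chains of classes whose weights grow rapidly. The chains are mirror images up to a factor $2$, which is visible only on a small part of the data. The rest of the data is reweighted to push the trained layer towards symmetry. If the layer resists, Proposition 1 makes the loss nearly flat inside each class. Flatness forces the layer to follow the chains very precisely, so we can stretch them until each level squares the scale of the previous one. A tiny amount of noise at the top then gives a contradiction.

*Proof.* We construct a family of tasks, assume that the rule is accurate on all of them, and argue in five steps.

**Classes.** Name the classes $0$ and $i\in I$, and index the coordinates by $I$. If $k=2h+1$, let $I=\{1,-1,\dots,h,-h\}$. If $k=2h+4$, add three extra classes. Classes $j$ and $-j$ have *level* $j$, and the extra classes have level one. If $i$ has level at least two, $i'$ denotes the class of the same sign one level lower.

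Let $\tau$ fix $0$, exchange $j$ with $-j$, and permute the extra classes cyclically, so that $\tau^6$ is the identity. It acts on labels, coordinates and layers. Put $\alpha_j=2$ and $\alpha_{-j}=1$ for $j>0$, and give the extra classes the values $2,1,1$. The average $\bar\alpha_i$ over the orbit of $i$ is $3/2$ or $4/3$, and $|\alpha_i/\bar\alpha_i-1|\ge1/4$.

**Parameters.** Set
$$r=\frac1{20k},\quad\sigma=\frac r{1000k},\quad M=\frac{15k}\sigma,\quad\theta=\frac r{100M^2},\quad\iota=\frac\theta{100},\quad z_0=\frac\theta4,$$
$$\kappa=z_0\,\eta^{2^{1-h}},\quad\eta_0=\kappa^{2^{h-1}},\quad\omega=k^{-C_1}\kappa,\quad\epsilon=k^{-C_2}\omega .$$
The absolute constants $C_1,C_2$ are chosen below, and the factors hidden in $\lesssim$ do not depend on them.

For $\xi\in[0,1]$ and $2\le j\le h$, define
$$a_j=\kappa^{1-\xi+\xi2^{j-2}},\qquad\Lambda_1=1,\qquad\Lambda_j=\Lambda_{j-1}/a_j.$$
A class inherits the values of $a$ and $\Lambda$ from its level. Summing exponents gives
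$$a_j\le\kappa,\qquad a_j\Lambda_{j-1}\ge\kappa,\qquad\eta_0\Lambda_h=\kappa\ \text{ if }\xi=1.\tag{2}$$
Let $f_\xi$ be the classifier with score $0$ for class $0$ and score $\alpha_i\Lambda_ix_i$ for class $i$.

**Tasks.** Let $Q_0$, $Q_i$ and $Q_{i'i}$ be the unit cubes in $[-1,1]^p$ whose sets of positive coordinates are $\emptyset$, $\{i\}$ and $\{i',i\}$. Let $S$ be their union, and let $o_y$ be the centre of $Q_y$. Let $\nu_\xi$ be the measure on pairs $(x,y)$ with $x\in S$ that has density
$$\mathbf 1\{y=f_\xi(x)\}+\eta_0/k .$$
On $S$, the classifier $f_\xi$ does not depend on the $\alpha_i$. Hence $\nu_\xi$ is $\tau$-invariant.

For each class $i\ne1$ of level one, let $P_i$ be the cube of side $r/4$ centred at
$$x_1=\frac1{4\alpha_1},\qquad x_i=\frac1{4\alpha_i},\qquad x_j=-\frac{\bar\alpha_j}{2\alpha_j}\quad(j\ne1,i).$$
On $P_i$, the classifier $f_\xi$ chooses between $1$ and $i$ by the sign of $\alpha_1x_1-\alpha_ix_i$. Let $\nu^*$ be the uniform probability on $\bigcup P_i$, with these labels.

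For a measurable function $\rho(x,y)\in[1,3]$, let $\mathcal D_{\xi,\rho}$ be the measure $\rho\nu_\xi+\omega\nu^*$ divided by its mass, which is $\lesssim1$. Labels differ from $f_\xi(x)$ with conditional probability at most $3\eta_0\le\eta$. By (F1), projections have density at most $4\sqrt2+4\sqrt2\,\omega/r\le7$.

Since $2^{1-h}\le2^{3-k/2}$, it suffices to refute the following hypothesis.

> **(H)** For every $\xi$ and $\rho$, every minimizer of (1) on $\mathcal D_{\xi,\rho}$ has error at most $\epsilon$.

**Step 1: choice of the task.** Describe a layer by $u=(s_i-s_0)_{i\in I}$, with $u_0=0$. Then $\Psi_y=\psi\circ T_y$, where $T_0$ is the identity and, for $y\in I$,
$$(T_yu)_y=-u_y,\qquad(T_yu)_i=u_i-u_y\quad(i\ne y).$$
Define
$$\bar u=\frac16\sum_{n=0}^5\tau^nu,\qquad u^\theta=u+\theta(\bar u-u),\qquad\Delta(x,y)=\Psi_y(u(x))-\Psi_y(u^\theta(x)).$$

Consider the *faces* $(l,i)$ of $f_\xi$, where $l=0$ or $l=i'$. The face $(0,i)$ is the common facet of $Q_0$ and $Q_i$, and we put $z=x_i$. The face $(i',i)$ is the set $\{z=0\}$ in $Q_{i'i}$, where $z=x_i-a_ix_{i'}$. In both cases, the coordinates $\tilde x$ other than $x_i$ range over a unit cube. For $|z|\le1/2$, the point $(\tilde x,z)$ lies in $S$. Its class is $i$ if $z>0$ and $l$ if $z<0$.

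Let $t_{li}$ be the maximum of $|u_i-u_l|$ on the face, let $R_i=\partial u_i/\partial x_i$, and put
$$\Gamma(u,\xi)=\min\{\sigma a_iR_i-t_{li}:\ i\text{ of level at least }2,\ l\in\{0,i'\}\}.$$

The minimizers of (1), over all $\xi$ and $\rho$, lie in one ball. This is clear if $\Omega$ is superlinear. Otherwise, consider $\sum_y\Psi_y$ on vectors with zero sum. Its recession cone is convex and permutation invariant, so it is either $\{0\}$ or the whole space. In the second case the sum is constant, so each $\Psi_y$ is affine and bounded below, hence constant, which is excluded. The sum is therefore coercive, and the term $\eta_0/k$ makes (1) uniformly coercive.

Send $(u,\rho,\xi)$ to the set of triples $(\hat u,\hat\rho,\hat\xi)$ such that

- $\hat u$ minimizes (1) on $\mathcal D_{\xi,\rho}$;
- $\hat\rho$ maximizes $\int\hat\rho\,\Delta\,d\nu_\xi$;
- $\hat\xi\in[0,1]$ maximizes $\hat\xi\,\Gamma(u,\xi)$.

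Give the set of functions $\rho$ the weak-$*$ topology of $L^\infty$. The functions integrated against $\rho$ depend continuously on $(u,\xi)$ in $L^1$, so the three objectives are jointly continuous. By (F3) there is a fixed point $(u,\rho,\xi)$, which we keep from now on. It satisfies
$$\Gamma<0\Rightarrow\xi=0,\qquad\Gamma>0\Rightarrow\xi=1.\tag{3}$$

**Step 2: consequences of accuracy.** By (H), the layer disagrees with $f_\xi$ on a volume $\lesssim\epsilon$ of $S$, and on a fraction $\lesssim\epsilon/\omega$ of each $P_i$. In particular, no two scores coincide. Lemma 1(b) gives
$$\partial_i(u_i-u_l)>0,\qquad t_{li}\lesssim\epsilon\,\partial_i(u_i-u_l).$$
For $C_2$ large, it follows that on $[-1,1]^p$
$$|u_i-R_ix_i|\le3t_{0i}\lesssim\epsilon R_i,\qquad\text{and so}\qquad u_i=R_i(x_i\pm\iota).\tag{4}$$

Let $i$ have level one. If $R_i/\alpha_i$ and $R_1/\alpha_1$ had a relative difference above $\iota$, the first bound in (4) would give a misclassified slab of width $\gtrsim\iota$ in $P_i$. For $C_2$ large, therefore,
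$$R_i/\alpha_i=(1\pm\iota)R_1/\alpha_1\qquad\text{at level one.}\tag{5}$$

At higher levels, evaluating on the face $(i',i)$ at $x_{i'}=1$ gives
$$|a_iR_i-R_{i'}|\le t_{i'i}+3t_{0i}+\iota R_{i'}.\tag{6}$$
Since $t_{i'i}\lesssim\epsilon(R_i+R_{i'})$, we get $R_{i'}\le R_i$, and then $t_{i'i}\lesssim\epsilon R_i$. If $\xi=0$, every $a_i$ equals $\kappa$, so $\Gamma>0$ for $C_2$ large. By (3), we conclude that $\Gamma\ge0$.

Now (6) gives $a_iR_i=(1\pm6\sigma)R_{i'}$. Choose the unit of the scores so that $R_1=\alpha_1$, which only rescales the arguments of $\psi$ and $\Omega$. Multiplying along each chain gives
$$R_i=(1\pm r/100)\,\alpha_i\Lambda_i\qquad(i\in I).\tag{7}$$
Moreover, $\bar u_i=\bar R_i(x_i\pm\iota)$ on $[-1,1]^p$, where $\bar R_i$ is the orbit average of $R_i$. In particular, $\bar u$ is invertible.

**Step 3: the loss is nearly flat.** Convexity and $\tau$-invariance give $\Omega(u^\theta)\le\Omega(u)$ and $\int\Delta\,d\nu_\xi\ge0$. The choice of $\rho$ gives $\int\rho\Delta\,d\nu_\xi=\int(2\Delta+|\Delta|)\,d\nu_\xi$. Comparing the minimizer $u$ with $u^\theta$, we obtain
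$$\int|\Delta|\,d\nu_\xi\le\omega E,\qquad E:=-\int\Delta\,d\nu^*.\tag{8}$$
We have $E>0$. Otherwise $u^\theta$ would also be a minimizer, and would satisfy (5) by (H). But passing from $u$ to $u^\theta$ changes $R_{-1}/R_1$ by a relative amount of at least $\theta/2$.

Put
$$F_y(x)=\Psi_y(\bar u(x)),\qquad\gamma(x,y)=\max_n\Psi_y((\tau^nu)(x))-F_y(x)\ge0.$$
Convexity gives $\Psi_y(u(x))-F_y(x)\le\Delta/\theta$. By (8) and invariance,
$$\int\gamma\,d\nu_\xi\le6\omega E/\theta\lesssim\omega E.\tag{9}$$

Let $\delta=(u-\bar u)/5$. Both $\bar u+\delta$ and $\bar u-\delta$ are convex combinations of the $\tau^nu$. Define the affine map $b$ by $\bar u(x+b(x))=\bar u(x)+\delta(x)$. Then $F_y(x+b(x))$ and $F_y(x-b(x))$ are both at most $F_y(x)+\gamma(x,y)$. By (4) and (7), we have $\delta_i=\bar R_i(\beta_ix_i\pm\iota)$ with $|\beta_i|\ge1/25$. The linear part of $b$ thus has an inverse of norm at most $(1+\iota)/(1/25-\iota)\le30$.

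Let $c_y$ be the mean of $F_y$ on $(Q_y)_{z_0}$, a set of volume at least $1/2$. Let $U\supset Q_y$ be an open convex subset of $S$ on which $\nu_\xi$ gives the label $y$ density at least $d$. Proposition 1 and (F2) yield, for all $z>0$,
$$z\int_{U_z}\|\nabla F_y\|_1\lesssim\frac{\omega E}d,\qquad\int_{U_{z_0}}|F_y-c_y|\lesssim\frac{\omega E}d.\tag{10}$$

Take $U=Q_y$ and $d=1$. Averaging the tangent-plane inequality over $(Q_y)_{z_0}$ gives
$$c_y-F_y(x)\lesssim\omega E\qquad(x\in[-2,2]^p).\tag{11}$$
Next, suppose that $x\in(Q_y)_{2z_0}$ has all but five coordinates within $2r$ of those of $o_y$. Then $x$ is the centre of a box in $(Q_y)_{z_0}$ of volume at least $(2z_0)^5(1-2z_0-4r)^p\gtrsim1$. Jensen's inequality gives
$$F_y(x)-c_y\lesssim\omega E.\tag{12}$$

We also need to compare different classes:
$$c_j-c_0\lesssim\omega E\qquad(j\in I).\tag{13}$$
To prove this, let $w=T_j\bar u(o_j)$ and let $g$ be a subgradient of $\psi$ at $w$. By (11) and (12), the subgradients of $F_j$ at $o_j$ have norm $\lesssim\omega E$. The chain rule then gives
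$$|g_i|\lesssim\omega E/\Lambda_i\quad(i\ne j),\qquad\Big|\sum_ig_i\Big|\lesssim\omega E/\Lambda_j.$$
Pick $l\ne j$ of level $h$. If $i=j$, or if $i$ has level below $h$, then $w_i>w_l$. For a symmetric convex function this implies $g_i\ge g_l$, by the subgradient inequality at the point with $w_i$ and $w_l$ exchanged. Thus $-g_i\lesssim\omega E/\Lambda_h$ for all $i$.

Together with the two bounds above, this gives $|g_i|\lesssim\omega E/(\Lambda_i+\Lambda_j)$ for all $i$. Since $|w_i-\bar u_i(o_0)|\lesssim\Lambda_i+\Lambda_j$,
$$F_j(o_j)-F_0(o_0)\le g^\intercal(w-\bar u(o_0))\lesssim\omega E.$$
Now (11) and (12) imply (13).

**Step 4: mistakes are expensive.** Call $w\in\mathbb R^I$ a *violation of size $t$* if $t\ge1/M$, some coordinate of $w$ equals $t$, and $|w_j|\le M(t+\Lambda_j)$ for all $j$. We claim that every such $w$ satisfies
$$\psi(w)-c_0\ge tE.\tag{14}$$

Let $\mathcal N$ be the set of vectors $m$ with $m_j/\bar R_j\in[-0.9,-\theta]$ at level one and $m_j/\bar R_j=-\frac12\pm r$ at higher levels. For such $m$, the point $\bar u^{-1}(m)$ is within $2\iota$ of $(m_j/\bar R_j)_j$. So (12) gives $\psi-c_0\lesssim\omega E$ on $\mathcal N$.

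Take $x\in P_i$ with its label $y$, and let $l$ be the other class in $\{1,i\}$. Put $m=T_yu^\theta(x)$. By (4), (5), (7) and the position of $P_i$:

- $-r\le m_l\le\theta$;
- $m_j/\bar R_j\in[-0.8,-0.1]$ for the other classes of level one;
- $m_j/\bar R_j=-\frac12\pm\frac r2$ at higher levels.

Exchange two coordinates of $w$ so that $w_l=t$. This preserves $\psi(w)$, and it preserves the bounds on $w$ because $\Lambda_l=1$. Put
$$\lambda=3\theta/t,\qquad m'=(m-\lambda w)/(1-\lambda).$$
Then $\lambda\le0.03r$ and $\lambda|w_j|\le6\theta M^2\Lambda_j\le0.06r\bar R_j$. Also $m'_l\le-2\theta$. Hence $m'\in\mathcal N$, and convexity gives
$$\psi(m)\le c_0+\lambda(\psi(w)-c_0)+k^C\omega E.$$

On the other hand, $|(T_yu(x))_j|\le\bar R_j$ for all $j$. So (11), applied to $F_0$, gives $\psi(T_yu(x))\ge c_0-k^C\omega E$. Subtract the two inequalities and integrate against $\nu^*$:
$$E\le\lambda(\psi(w)-c_0)+2k^C\omega E.$$
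For $C_1$ large, the last term is at most $E/2$. Since $6\theta\le1$, (14) follows.

**Step 5: the contradiction.** We first show that $\Gamma>0$. Otherwise $t_{li}=\sigma a_iR_i$ for some face with $i$ of level at least two. Write $u_i-u_l=R'z+\zeta(\tilde x)$, where $0<R'\le3\Lambda_i$.

By Lemma 1(a), there is a set $X$ of values of $\tilde x$ on which $\zeta$ has constant sign and $|\zeta|\ge t_{li}/(2k)$. After removing the points within $z_0$ of the boundary of the cube, $X$ has volume at least $1/16$.

If $\zeta>0$ on $X$, let $y=l$ and work on the side $z<0$. Otherwise let $y=i$ and work on the side $z>0$. Put $z_1=t_{li}/(24k\Lambda_i)$, so that $a_i\lesssim z_1\le\sigma a_i$. Consider the points with $\tilde x\in X$ and $z_1\le|z|\le2z_1$. Their class is $y$, but the other class of the face wins by
$$t\ge t_{li}/(4k)\ge3\Lambda_{i'}/M.$$
At these points, (4), (7) and $\Gamma\ge0$ give $|u_y|\le3\Lambda_{i'}$, and $|u_j|\le3\Lambda_j$ for all $j$. So $T_yu(x)$ is a violation of size $t$, and (14) gives
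$$\Psi_y(u(x))-c_0\gtrsim\Lambda_{i'}E.\tag{15}$$

Let $U=Q_y$ if $l=0$. Otherwise let $U$ be the part of the box $Q_y\cup Q_{i'i}$ where $f_\xi=y$. In both cases $U$ is convex. For $\tilde x\in X$ and $z$ on the chosen side, the points with $z_1\le|z|\le\frac12$ lie in $U_{z_1/2}$, and those with $\frac14\le|z|\le\frac12$ lie in $U_{z_0}$. Integrating along the line through $x$, on that side,
$$\Psi_y(u(x))-c_y\le\gamma(x,y)+\int_{z_1\le|z|\le1/2}|\partial_iF_y|\,dz+4\int_{1/4\le|z|\le1/2}|F_y-c_y|\,dz.$$
By (9) and (10), the average of the right side over our points is $\lesssim\omega E/z_1$. With (13) and (15), this yields $a_i\Lambda_{i'}\lesssim\omega$. But $a_i\Lambda_{i'}\ge\kappa=k^{C_1}\omega$ by (2), which is a contradiction for $C_1$ large.

Therefore $\Gamma>0$, and $\xi=1$ by (3). Apply (10) with $y=0$, $U=Q_0\cup Q_h$ and $d=\eta_0/k$. Jensen's inequality gives
$$\psi(\bar u(o_h))-c_0\lesssim\omega E/\eta_0.$$
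The vector $\bar u(o_h)$ is a violation of size at least $\Lambda_h/2$. So (14) and (2) give $\kappa=\eta_0\Lambda_h\lesssim\omega$, which is false for $C_1$ large. This refutes (H). □

**Remark 1.** *The proof is unchanged if the bias of the layer is fixed at zero. It extends to every $p\ge k-1$ if $\Omega$ is also invariant under sign changes of the coordinates. Indeed, append independent coordinates that are uniform on $[-1,1]$. Averaging over their signs shows that a minimizer, padded with zero weights, remains a minimizer.*

### Upper Bound through the Class-Wise Means

Let $\pi_\ell$ and $m_\ell$ be the proportion and the mean of class $\ell$. The cross-entropy of a layer is
$$\mathcal L(s)=\mathbb E\log\sum_\ell e^{s_\ell(x)}-\sum_\ell\pi_\ell\,s_\ell(m_\ell).$$
This standard factorization (see Patrini et al. 2016) shows that the labels enter only through $(\pi_\ell,m_\ell)_\ell$.

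**Proposition 2.** *Under Assumption 1 with $\eta>0$,*
$$\inf\mathcal L\le CK\sqrt p\,k^4\,\eta^{2^{1-k}}.$$
*The error of a layer is at most $\mathcal L/\log2$, so the error of every minimizer obeys a bound of the same form.*

*Proof.* Use the supremum norm on $[-1,1]^p$. An affine function $q$ of norm at least one satisfies $\mathbb P(|q|\le t)\le8K\sqrt p\,t$. Indeed, either its gradient has $\ell_1$ norm at least $1/4$, or $|q|\ge1/2$ everywhere. Integrating gives, for $A\ge1$ and $T>0$,
$$\mathbb E\log\big(1+e^{A-T|q|}\big)\le CK\sqrt p\,A^2/T.\tag{16}$$

By slightly perturbing biases, choose a layer $v$ with distinct scores and error at most $2\eta$. Let $\mathcal Q_{k-1}$ be the partition of the classes into singletons. Obtain $\mathcal Q_{j-1}$ from $\mathcal Q_j$ by merging the two blocks that contain the closest pair of scores from different blocks, and call this distance $r_j$. The blocks of $\mathcal Q_{j-1}$ have diameter at most $kr_j$. Let $\ell^*$ be a fixed representative of the block of $\ell$ in $\mathcal Q_{j-1}$, and put $v^j_\ell=(v_\ell-v_{\ell^*})/r_j$. Then $|v^j_\ell|\le k$.

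Let $\Theta=\eta^{-2^{1-k}}$. We may assume $\Theta\ge2$, since $\mathcal L(0)=\log k$. Put $T_j=\Theta^{2^{k-j}-1}$ and $s=\sum_{j=1}^{k-1}T_jv^j$.

Suppose that $v$ predicts $a$ at $x$, and let $j$ be the least index for which $\mathcal Q_j$ separates $b$ from $a$. The terms of index below $j$ contribute nonnegatively to $s_a-s_b$, so
$$s_a-s_b\ge T_j|q|-4kT_{j+1},\qquad q=(v_a-v_b)/r_j.$$
Here $q$ has norm at least one, and $T_{j+1}^2/T_j=1/\Theta$.

The loss for label $a$ is at most $\sum_{b\ne a}\log(1+e^{s_b-s_a})$. By (16), the loss on the labels predicted by $v$ is at most $CK\sqrt p\,k^4/\Theta$. Restoring the true labels adds at most $8k\eta T_1=8k/\Theta$. □

**Corollary 1.** *Let $k\ge7$, $p=k-1$ and $K=7$. For some convex rule to guarantee error at most $\varepsilon$ for all its minimizers under Assumption 1, it is*
$$\text{necessary that }\ \eta\le(k^{C}\varepsilon)^{2^{k/2-3}},\qquad\text{and sufficient that }\ \eta\le(k^{-C}\varepsilon)^{2^{k-1}}.$$

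## Consequences for Transfer Learning

Take $\eta=2^{-2^{k/2-3}}$ in Theorem 1. Whichever convex rule is used, there is a representation whose best Softmax layer has doubly exponentially small error, while the trained layer has error at least $k^{-C}/2$. So a source model can be badly underrated even after its last layer has been fully trained. Changing the loss, the label smoothing or the weight decay cannot remove this worst case.

Changing the layer does remove it. The next observation combines the binary argument of Frei, Cao, and Gu (2021) with the pairwise reduction used by Diakonikolas, Iakovidis, and Ma (2026).

**Proposition 3.** *For each pair of classes $a,b$, minimize to within $\sqrt\eta$ the convex objective*
$$\mathbb E\big[\mathbf 1\{y=a\}\log(1+e^{-q(x)})+\mathbf 1\{y=b\}\log(1+e^{q(x)})\big]$$
*over affine functions $q$. Predict the class that wins the most comparisons. Under Assumption 1 with $0<\eta\le1$, the error is at most $CKk^2\sqrt{p\eta}$.*

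*Proof.* Take $v$ as in Proposition 2, and let $q$ be $v_a-v_b$ rescaled to norm $\eta^{-1/2}$. By (16), its objective is at most $CK\sqrt{p\eta}$, including the contribution of the examples that $v$ misclassifies. An error of the vote requires the true class to lose or tie a comparison, which costs at least $\log2$. Summing over the pairs completes the proof. □

## Conclusion

We have shown that the worst-case error of a Softmax layer trained with a symmetric convex loss scales at best as $\eta^{2^{-\Theta(k)}}$. Cross-entropy reaches this order using only the class-wise means and proportions, and pairwise weights restore the exponent $1/2$.

Several questions remain open. The optimal exponent is only located between $2^{1-k}$ and $2^{3-k/2}$. The constant $C$ in Theorem 1 is large, and we do not know whether $k^{-C}$ can be replaced by an absolute constant. Our hard representations are reweighted mixtures of cubes, so the theorem does not cover exactly Gaussian ones. It also leaves out losses that treat the classes asymmetrically or depend on a common shift of the scores.

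## References

Acosta, G.; and Durán, R. G. 2004. An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc.*, 132: 195–202.

Ball, K. 1986. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 97: 465–473.

Diakonikolas, I.; Iakovidis, G.; and Ma, M. 2026. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.

Diakonikolas, I.; Kontonis, V.; Tzamos, C.; and Zarifis, N. 2020. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*.

Fan, K. 1952. Fixed-point and minimax theorems in locally convex topological linear spaces. *Proc. Natl. Acad. Sci. USA*, 38: 121–126.

Frei, S.; Cao, Y.; and Gu, Q. 2021. Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*.

Glicksberg, I. L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.*, 3: 170–174.

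Ji, Z.; Ahn, K.; Awasthi, P.; Kale, S.; and Karp, S. 2022. Agnostic learnability of halfspaces via logistic loss. *ICML*.

Long, P. M.; and Servedio, R. A. 2010. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78: 287–304.

Patrini, G.; Nielsen, F.; Nock, R.; and Carioni, M. 2016. Loss factorization, weakly supervised learning and label noise robustness. *ICML*.

Seddik, M. E. A.; and Tamaazousti, M. 2022. Neural networks classify through the class-wise means of their representations. *AAAI*.

van Rooyen, B.; Menon, A. K.; and Williamson, R. C. 2015. Learning with symmetric label noise: The importance of being unhinged. *NeurIPS*.

Wang, Y.; and Scott, C. 2024. Unified binary and multiclass margin-based classification. *JMLR*, 25.

Weston, J.; and Watkins, C. 1999. Support vector machines for multi-class pattern recognition. *ESANN*.
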